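\documentclass[letterpaper,12pt]{amsart}
\title[The Identifiability Threshold for Phylogenetic Mixtures]{The Exact Identifiability Threshold for Large Phylogenetic Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
In a phylogenetic mixture model, characters fall into hidden classes, each with its own tree and substitution process. We determine exactly how many classes can be identified under the general Markov model, once the number of taxa exceeds an explicit bound ($20$ taxa suffice for DNA). For arbitrary binary trees, equal or not, the trees and numerical parameters are generically identifiable if and only if the number of numerical parameters is strictly less than the dimension of the probability simplex. The proof studies limits of tangent spaces to phylogenetic varieties.
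\end{abstract}

\section{Introduction}

The parameters of a statistical model can be estimated consistently only if they are \emph{identifiable}, meaning that they are determined by the distribution they produce. In phylogenetics the parameters are a tree and the numbers describing substitutions along its edges. For a single Markov process on a tree, both are identifiable by work of Chang \cite{Chang}.

Mixture models allow different sites to follow different processes, possibly on different trees. Each additional class brings more parameters, so identifiability must eventually fail \cite{CFK}. The question is when.

For the $\kappa$-state general Markov model on $n$ taxa, Allman and Rhodes \cite{AR06} showed that a tree shared by $r<\kappa$ classes is generically identifiable. Rhodes and Sullivant \cite{RS} identified both the shared tree and the numerical parameters when $r<\kappa^{\lceil n/4\rceil-1}$. They also allowed different trees having two deep splits in common, and left open the case of trees with no common structure. Kagy and Sullivant \cite{KS} carried their method to equivariant models, again with a common substructure. For unrelated trees there are results on two or three classes under group-based models \cite{APRS,HS,LS}.

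\smallskip

Our aim is to find the exact limit, with no assumption relating the trees. Set
$$
N=\kappa^n,\qquad D=\kappa+(2n-3)\kappa(\kappa-1).
$$
A mixture with $r$ components has $rD-1$ numerical parameters, and its distributions lie in a simplex of dimension $N-1$.

\begin{thm}\label{thm:intro}
Let $\kappa\ge2$, and suppose that
\begin{equation}\label{eq:hyp}
n\ge20\qquad\text{and}\qquad \kappa^n\ge17D^4.
\end{equation}
Consider the $r$-component mixture of the $\kappa$-state general Markov model on any binary trees $T_1,\dots,T_r$ with the same $n$ leaves.
\begin{enumerate}
\item If $rD<\kappa^n$, the trees and the numerical parameters are generically identifiable.
\item If $rD\ge\kappa^n$, the numerical parameters are not generically identifiable.
\end{enumerate}
Condition \eqref{eq:hyp} holds for all $n\ge20$ if $\kappa\ge4$, for all $n\ge23$ if $\kappa=3$, and for all $n\ge32$ if $\kappa=2$.
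\end{thm}

For DNA on $20$ taxa, the bound of \cite{RS} for identical tree mixtures is $r\le255$. Theorem \ref{thm:intro} gives $r\le 2{,}454{,}267{,}026$ for arbitrary trees, and this cannot be increased by one. Part (2) is a dimension count unless $rD=\kappa^n$. Equality does occur, for instance with $\kappa=4$ and $n=44$, and needs a separate argument.

The closest earlier results in strength come from algebraic geometry. Blomenhofer and Casarotti \cite{BC1,BC2} proved that joins of $r$ invariant cones of dimension $D$ in an irreducible representation of dimension $N$ have the expected dimension if $r\le N/D-D$. In our setting this says that a generic mixture has finitely many decompositions on given trees. Massarenti and Mella \cite{MM} pass from finiteness to uniqueness for a single variety with nondegenerate Gauss map, at the cost of one component. After a check of the Gauss map, these theorems would identify the numerical parameters on one known tree for $r\le N/D-D-1$. They do not compare different tuples of trees, and they leave about $D$ values of $r$ undecided. Theorem \ref{thm:intro} settles both points. (For many Segre--Veronese varieties, the corresponding gap in the dimension statement was closed in \cite{ABGO} by the Horace method.)

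\smallskip

The proof starts from the stationarity argument of \cite{BC1,BC2}, which shows that generic tangent spaces are independent until they nearly fill the ambient space. We then make the tangent spaces of two components collide. The limits form a pencil, in which one vector can move while the others stay fixed. With many such pencils we can fill the remaining dimensions exactly. We can also steer the whole sum of tangent spaces into a hyperplane that is nondegenerately tangent to a chosen component, which yields uniqueness. When $rD=N$, two well-placed pencils instead produce a fold in the parametrization. The general tools are in Section \ref{sec:tools}, and the main theorems are proved in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mixture models}

All trees are binary, have leaf set $[n]$, and are compared as unrooted trees. To write down parameters, we root each at an internal vertex. The states are $\Omega=\{0,\dots,\kappa-1\}$, and a \emph{character} is an element $\chi\in\Omega^n$. The space $V=(\cc^\kappa)^{\otimes n}$ has a basis $\bfe_\chi$ indexed by characters, with coordinates $p_\chi$. For a set $C$ of characters, $\spn{C}$ is the span of the corresponding basis vectors.

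The parameter space $S_T$ of the general Markov model on $T$ consists of a root distribution and a Markov matrix for each of the $2n-3$ edges. It has dimension $D-1$. Let $\psi_T(s)\in V$ be the distribution at the leaves. For $\bfT=(T_1,\dots,T_r)$, the mixture model is parametrized by
$$
\psi_\bfT(s_1,\dots,s_r,\pi)=\pi_1\psi_{T_1}(s_1)+\dots+\pi_r\psi_{T_r}(s_r),
$$
where $s_i\in S_{T_i}$ and $\pi$ is a probability vector. Call this parameter space $S_\bfT$.

As in \cite{AR08}, it is useful to drop the stochastic constraints. Given complex $\kappa\times\kappa$ matrices $M=(M_e)$, one for each edge, put
$$
\Phi_T(M)=\sum_{\sigma}\Big(\prod_{e=(u,u')}M_e(\sigma_u,\sigma_{u'})\Big)\bfe_{\sigma|_{[n]}},
$$
where $\sigma$ runs over all assignments of states to the vertices. Let $X_T$ be the closure of the image of $\Phi_T$, an irreducible cone in $V$.

Working from the leaves to the root, we can factor the row sums out of each $M_e$ and absorb them into the parent edge, or into root weights. For generic $M$ this writes $\Phi_T(M)=c\,\psi_T(s)$, with $s$ complex and normalized to have sums one. If all entries of $M$ are positive, then $c>0$ and $s\in S_T$. Conversely, a root distribution can be absorbed into an edge matrix. Thus $X_T$ is the Zariski closure of the cone over $\psi_T(S_T)$, and $\dim X_T\le D$.

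The group $G=GL_\kappa(\cc)^n$ acts irreducibly on $V$. It also acts on parameters, with the $j$th factor $h$ of a group element replacing the matrix $M_e$ on the pendant edge at leaf $j$ by $M_eh^{\mathsf T}$. The map $\Phi_T$ is equivariant. We write $G_\rr$ for the real points of $G$.

\subsection{Identifiability of parameters}

A property holds \emph{generically} if it holds off a proper algebraic subvariety. Two operations never change a mixture distribution. \emph{Label swapping} permutes the states at an internal vertex, and \emph{component swapping} permutes the triples $(T_i,s_i,\pi_i)$. We use the notions of identifiability from \cite{RS}.

\begin{defn}
The \emph{trees} of the mixture on $\bfT$ are generically identifiable if, for generic $(s,\pi)\in S_\bfT$, an equality $\psi_\bfT(s,\pi)=\psi_{\bfT'}(s',\pi')$ forces $\bfT'$ to be a permutation of $\bfT$. Here $\bfT'$ is any $r$-tuple of trees and $(s',\pi')$ is any point of $S_{\bfT'}$. The \emph{numerical parameters} are generically identifiable if, for generic $(s,\pi)$, every $(s',\pi')\in S_\bfT$ with the same distribution arises from $(s,\pi)$ by label and component swapping.
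\end{defn}

We need the following fact about a single component.

\begin{thm}[\cite{Chang}; see also \cite{RS}]\label{thm:chang}
For a fixed rooted tree $T$ and generic $s\in S_T$, the distribution $\psi_T(s)$ determines $s$ up to label swapping.
\end{thm}

\subsection{Splits and characters}

Each edge of $T$ splits $[n]$ into two \emph{sides}. A \emph{cherry} is a side with two leaves. For $n\ge4$ distinct cherries are disjoint, and every side with at least two leaves contains a cherry. Two bipartitions \emph{cross} if all four intersections of their parts are nonempty. A bipartition of $[n]$ is a split of $T$ exactly when it crosses no split of $T$ \cite{SemSt}.

An \emph{extension} of a character is an assignment of states to all vertices that agrees with it at the leaves. A \emph{change} is an edge whose ends get different states. Let $\calc_T$ be the set of characters having an extension with at most one change. It consists of the $\kappa$ constant characters and, for each edge, the $\kappa(\kappa-1)$ nonconstant characters that are constant on each side. So $\#\calc_T=D$.

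The \emph{support} of $\chi$ is $\supp\chi=\{j:\chi_j\ne0\}$. The \emph{indicator} of $A\subseteq[n]$ is the character equal to $1$ on $A$ and $0$ elsewhere. We write $\bfe_\emptyset,\bfe_\alpha,\bfe_{\alpha\beta},\dots$ for the basis vectors of the indicators of $\emptyset,\{\alpha\},\{\alpha,\beta\},\dots$.

\section{Tangent Spaces and Their Translates}\label{sec:tools}

This section develops our two tools: Hessians of tangent hyperplanes, and a criterion for translates of subspaces to be independent.

\subsection{Tangent spaces and Hessians}

Call $M$ \emph{regular} if $d\Phi_T$ has rank $D$ at $M$, and let $E(M)$ be its image. By the constant rank theorem, $\Phi_T$ maps a small neighborhood of a regular $M$ onto a manifold of dimension $D$, the \emph{branch} at $M$. Its tangent space at $x=\Phi_T(M)$ is $E(M)$. If $x$ is a smooth point of $X_T$, the branch is a neighborhood of $x$ in $X_T$.

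\begin{lemma}\label{lem:tangent}
The parameter $I$ with the identity matrix on every edge is regular, and $E(I)$ equals $E_T:=\spn{\calc_T}$. Thus $\dim X_T=D$, and $E(gI)=gE_T$ for $g\in G$. If $T'\ne T$, then $X_T\not\subseteq X_{T'}$.
\end{lemma}

\begin{proof}
The derivative of $\Phi_T$ at $I$ with respect to $M_e(a,b)$ is $\bfe_\chi$, where $\chi$ is $a$ on the root side of $e$ and $b$ on the other side. This gives the first assertions.

The last is the usual edge invariant argument. Take a split $A|B$ of $T'$ that is not a split of $T$. Viewed as a $\kappa^{\#A}\times\kappa^{\#B}$ matrix, each point of $X_{T'}$ has rank at most $\kappa$. Put the all-ones matrix on an edge of $T$ whose split crosses $A|B$, and identities elsewhere. The resulting point of $X_T$ has rank $\kappa^2$.
\end{proof}

If a linear form $\ell$ vanishes on $E(M)$, then $x$ is a critical point of $\ell$ on the branch. So $\ell$ has a Hessian at $x$, a quadratic form on $E(M)$ whose rank is that of the Hessian of $\ell\circ\Phi_T$ at $M$. Nearby multiples of $x$ are critical as well, so $x$ lies in its kernel.

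\begin{defn}
A linear form vanishing on $E(M)$ is \emph{nondegenerate at $M$} if its Hessian has rank at least $D-1$. When $x\ne0$, this means that the kernel is exactly $\cc x$.
\end{defn}

\subsection{Sums of translates}

The next lemma is the stationarity lemma of Blomenhofer and Casarotti \cite{BC1,BC2}, who credit special cases to {\AA}dlandsvik and Nenashev. We include a proof of the form that we use.

\begin{lemma}\label{lem:stat}
Let $U_1,\dots,U_s\subseteq V$ be subspaces of dimension at most $m$, and put $W(g)=g_1U_1+\dots+g_sU_s$ for $g\in G^s$. If a subspace $Y$ satisfies $Y\cap W(g)\ne0$ for generic $g$, then $\codim W(g)\le(\dim Y-1)m$ for generic $g$.
\end{lemma}

\begin{proof}
Let $k\ge1$ be the generic dimension of $Y\cap W(g)$. We claim that, unless $W(g)=V$ generically, appending a further copy of some $U_i$ to the list increases $k$.

Suppose no such copy increases $k$. For generic $(g,g')$, put $g^{(i)}=(g_1',\dots,g_i',g_{i+1},\dots,g_s)$. Both $Y\cap W(g^{(i-1)})$ and $Y\cap W(g^{(i)})$ are $k$-dimensional subspaces of the $k$-dimensional space $Y\cap(W(g^{(i-1)})+g_i'U_i)$, so they coincide. Hence $Y\cap W(g)=Y\cap W(g')$. Fixing $g'$, we find a vector $v\ne0$ lying in $W(g)$ for generic $g$. Then for each $h\in G$, also $hv\in hW(h^{-1}g)=W(g)$ for generic $g$. Finitely many vectors $hv$ span $V$, so $W(g)=V$. This proves the claim.

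Since $k\le\dim Y$, we reach $V$ after appending at most $\dim Y-1$ subspaces, each of dimension at most $m$.
\end{proof}

The \emph{excess} of a sum of subspaces is the sum of their dimensions minus the dimension of their sum.

\begin{lemma}\label{lem:excess}
Let $m\ge2$, let $U_1,\dots,U_s$ be nonzero subspaces of dimension at most $m$, and let $\dim Y\le3m$. Suppose that for generic $g$ the sum $Y+W(g)$ is neither direct nor equal to $V$. Then its codimension is less than $3m^2$, and its excess is less than $m(m-1)^2+3m$.
\end{lemma}

\begin{proof}
If $W(g)$ is direct, then $Y\cap W(g)\ne0$. Lemma \ref{lem:stat} bounds the codimension, and the excess is at most $3m$.

Otherwise let $j$ be the first index such that $g_jU_j$ meets $W'=\sum_{i<j}g_iU_i$ nontrivially. Translating by $g_j^{-1}$ and applying Lemma \ref{lem:stat} with $U_j$ in the role of $Y$ gives $\codim W'\le m(m-1)$. By irreducibility of $V$, a generic translate of a nonzero subspace is not contained in a given proper subspace. As $W(g)\ne V$, each of $g_jU_j,\dots,g_sU_s$ therefore raises the dimension of the partial sum. So there are fewer than $m(m-1)$ of them, and each adds at most $m-1$ to the excess. Finally, $Y$ adds at most $3m$.
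\end{proof}

\subsection{Pencils}

\begin{defn}
Let $0\ne U\subset U'$ be subspaces with $\dim U'/U=2$. The \emph{pencil} $(U,U')$ is the projective line of subspaces $A$ with $U\subsetneq A\subsetneq U'$.
\end{defn}

Allowing some summands to move in pencils removes the loss in Lemma \ref{lem:stat}. The dichotomy in the following proof is the one underlying Rado's theorem on independent transversals \cite{Rado}.

\begin{lemma}[Packing Lemma]\label{lem:pack}
Let $m\ge4$ and $q\ge m^3+2m^2$. Let $(U_i,U_i')$, $1\le i\le q$, be pencils with $\dim U_i'\le m$, let $B_1,\dots,B_s$ be nonzero subspaces of dimension at most $m$, and let $\dim Y\le3m$. Suppose that
$$
\dim Y+\sum_j\dim B_j+\sum_i(\dim U_i+1)\le N.
$$
Then for generic members $A_i$ of the pencils and generic $g_i,h_j\in G$, the sum $W=Y+\sum_jh_jB_j+\sum_ig_iA_i$ is direct.
\end{lemma}

\begin{proof}
The dimension of $W$ is maximal on a dense open subset of $(\pp^1)^q\times G^{q+s}$. Choose a point of this set, first fixing the $A_i$ and then the group elements. We may take the latter generic for each of the finitely many lists obtained by replacing some of the $A_i$ by $U_i$ or $U_i'$. Absorb the group elements into the notation.

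Suppose $W$ is not direct. Then $W\ne V$. Choose bases of the summands, with that of $A_i$ consisting of a basis of $U_i$ and one more vector $v_i$. Let $K$ be the set of $i$ such that $v_i$ occurs in no linear relation among all these vectors.

Replacing $A_i$ by $U_i$ for all $i\in K$ keeps the excess positive and makes the codimension greater than $\#K$. By Lemma \ref{lem:excess}, $\#K<3m^2$.

If $i\notin K$, the vectors other than $v_i$ already span $W$. Moving $A_i$ in its pencil cannot increase $\dim W$, so $U_i'\subseteq W$. Replacing $A_i$ by $U_i'$ for all $i\notin K$ thus leaves $W$ unchanged and makes the excess greater than $q-\#K$. By Lemma \ref{lem:excess} again, $q-\#K<m(m-1)^2+3m$.

Adding the two bounds gives $q<m^3+m^2+4m$, a contradiction.
\end{proof}

\section{Identifiability of Mixture Models on Arbitrary Trees}\label{sec:main}

We assume \eqref{eq:hyp} throughout this section. Three lemmas about one or two trees come first. We then prove the main theorems and deduce Theorem \ref{thm:intro}.

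Limits of subspaces are taken in the Grassmannian. The first lemma degenerates $E_T$ to a space spanned by characters of small support. It uses compression, a standard operation in extremal set theory \cite{Frankl}.

\begin{lemma}\label{lem:compress}
Number the leaves of $T$ as $1,\dots,n$ in any order. For $j\ge3$, the vertex adjacent to $j$ in the induced tree $T|_{[j]}$ divides $[j-1]$ into two parts. Let $\mu(j)$ be the least element of the part not containing $1$. Let $\Delta$ be the set of characters $\chi$ such that either
\begin{itemize}
\item $\supp\chi\subseteq\{1,j\}$ for some $j$, or
\item $\chi_j=1$ and $\supp\chi\subseteq\{1,\mu(j),j\}$ for some $j\ge3$.
\end{itemize}
Then $\spn\Delta$ is a limit of spaces $gE_T$ with $g\in G_\rr$.
\end{lemma}

\begin{proof}
Fix a leaf $j$ and states $a\ne b$. Let $g_t\in G_\rr$ act at leaf $j$ by adding $t$ times the $b$th basis vector to the $a$th. For any set $C$ of characters, $g_t\spn C\to\spn{C'}$ as $t\to\infty$. Here $C'$ is obtained by changing $\chi_j$ from $a$ to $b$ in each $\chi\in C$ for which the result is not already in $C$.

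By repeating this with $b<a$, we can \emph{compress $C$ at $j$}: whenever a character on $[n]\smallsetminus\{j\}$ is the restriction of exactly $k$ elements of $C$, their states at $j$ become $0,\dots,k-1$. It suffices to show that compressing $\calc_T$ at $n,n-1,\dots,2$ gives $\Delta$. We induct on $n$, the case $n=2$ being $\calc_T=\Delta=\Omega^2$.

Let $T_0=T|_{[n-1]}$, and let $A|B$ be the split of the edge of $T_0$ to which $n$ is attached, with $1\in A$. Restriction maps $\calc_T$ onto $\calc_{T_0}$. The fiber has size $\kappa$ over a constant character, size $2$ over a nonconstant character with split $A|B$, and size $1$ otherwise. After compression at $n$, the slice $\chi_n=0$ is therefore $\calc_{T_0}$. The slice $\chi_n=1$ consists of all characters constant on $A$ and on $B$, and each further slice consists of the constant characters.

The later compressions act on each slice separately, and induction handles the slice $\chi_n=0$. In the other slices, compression at a leaf sets its state to $0$, unless it is the least leaf in its block of equal states, when it does nothing. So these slices end up as all characters on $[n-1]$ supported in $\{1,\mu(n)\}$ and in $\{1\}$, respectively.
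\end{proof}

Note that supports in $\Delta$ have size at most $3$. Those of size $3$ are the triples $\{1,\mu(j),j\}$, and the indicator of each such triple lies in $\Delta$. Also $\mu(3)=2$.

A \emph{limit space} for $(T,T')$ is a limit of direct sums $gE_T\oplus g'E_{T'}$ with $g,g'\in G$. It is \emph{real} if $g,g'$ can be taken in $G_\rr$. The next lemma produces a pencil of limit spaces. It is an analog of collisions of fat points, which are used to study identifiability in \cite{GM}.

\begin{lemma}[Collision Lemma]\label{lem:collide}
Let $T,T'$ be trees and $Z$ a set of six leaves. There is a set $\Lambda$ of $2D-1$ characters, containing the zero character, with the following properties.
\begin{enumerate}
\item Each $\chi\in\Lambda$ satisfies $\#(\supp\chi\smallsetminus Z)\le\min\{2,\#(\supp\chi\cap Z)\}$.
\item For distinct leaves $\alpha,\beta\notin Z$ and $(c,d)\ne(0,0)$, the space $\spn\Lambda\oplus\cc(c\bfe_\alpha+d\bfe_\beta)$ is a limit space for $(T,T')$. It is real if $c,d$ are real.
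\end{enumerate}
\end{lemma}

\begin{proof}
Number the leaves so that $Z=[6]$, as follows. Let $\{5,6\}$ be a cherry of $T|_Z$. Removing $6$ leaves a five-leaf tree, which has two cherries. Take $1$ from one of them and $2$ from the other, both different from $5$. Then $3,4,5$ attach directly to the path from $1$ to $2$, so $\mu(3)=\mu(4)=\mu(5)=2$ and $\mu(6)=5$. Let $\Delta$ be given by Lemma \ref{lem:compress}. Its only support of size three inside $Z$ that avoids leaf $2$ is $\tau=\{1,5,6\}$.

Let $\Delta'$ be given by the same lemma for $T'$, with an order of the leaves beginning $2,3,4$. Every support of size three in $\Delta'$ contains $2$, and one of them is $\tau'=\{2,3,4\}$. Let $\rho,\rho'\in G_\rr$ interchange the states $0$ and $1$ at the leaves in $\tau$ and in $\tau'$, respectively. Put $\Lambda=\rho\Delta\cup\rho'\Delta'$.

Both $\rho\Delta$ and $\rho'\Delta'$ contain the zero character. Suppose $\rho\omega=\rho'\omega'$ with $\omega\in\Delta$ and $\omega'\in\Delta'$. Every leaf of $Z$ then lies in $\supp\omega$ or $\supp\omega'$, so these supports are complementary triples in $Z$. The second contains $2$, so the first is $\tau$. Since $\omega'$ vanishes on $\tau$, we get $\rho\omega=0$. Thus $\rho\Delta\cap\rho'\Delta'=\{0\}$ and $\#\Lambda=2D-1$.

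For (1), let $\chi=\rho\omega$ with $\omega\in\Delta$. Since $\#\supp\omega\le3=\#\tau$,
$$
\#(\supp\chi\smallsetminus\tau)=\#(\supp\omega\smallsetminus\tau)\le\#(\tau\smallsetminus\supp\omega)\le\#(\supp\chi\cap\tau).
$$
The left side is at most $2$, because every support of size three in $\Delta$ meets $\tau$. As $\tau\subset Z$, this gives (1) for $\chi$. The same argument applies to $\rho'\Delta'$.

For (2), note that $\bfe_\alpha,\bfe_\beta\notin\spn\Lambda$ by (1). Let $g_\epsilon\in G$ add $\epsilon c$ times basis vector $1$ to basis vector $0$ at leaf $\alpha$, and do the same with $\epsilon d$ at leaf $\beta$. For $\epsilon\neq0$, the space $\spn{\rho\Delta}+g_\epsilon\spn{\rho'\Delta'}$ is spanned by
$$
\bfe_\chi\ \ (\chi\in\rho\Delta),\qquad g_\epsilon\bfe_\chi\ \ (0\ne\chi\in\rho'\Delta'),\qquad (g_\epsilon\bfe_\emptyset-\bfe_\emptyset)/\epsilon .
$$
As $\epsilon\to0$, these $2D$ vectors converge to a basis of the space in (2). For small $\epsilon\neq 0$ the sum is therefore direct, and it is a limit space by Lemma \ref{lem:compress}. A limit of limit spaces is again one.
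\end{proof}

The third lemma says, in geometric terms, that the dual variety of $X_T$ is a hypersurface.

\begin{lemma}\label{lem:hess}
For every tree $T$, there are a regular parameter $M$ and a linear form that is nondegenerate at $M$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tangent}, the $p_\chi$ with $\chi\in\calc_T$ are local coordinates on the branch at $I$. Write $\lambda_a$ for the coordinate of the constant character $a$, and $u_\chi$ for that of a nonconstant $\chi\in\calc_T$. We first compute the leading terms of some other coordinates.

Call two edges \emph{distant} if the path connecting them has at least two edges. Suppose an extension $\sigma$ has exactly two changes, on distant edges $e,e'$. We claim that no other extension $\sigma'$ of the same character has at most two changes.

If one did, consider a connected component $K$ of the set of vertices where $\sigma$ and $\sigma'$ differ. It has $\#K+2$ boundary edges, each a change of $\sigma$ or $\sigma'$. Different components have different boundary edges, and there are at most four changes in all. So $K$ is the only component, and $\#K\le2$. Thus the number $j$ of the edges $e,e'$ that touch $K$ is at most $1$. The other $2-j$ are also changes of $\sigma'$, so at most $j$ changes of $\sigma'$ touch $K$. Then $K$ has at most $2j\le2$ boundary edges, a contradiction.

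Let $\omega$ be the character of $\sigma$, and $b$ the state of $\sigma$ between $e$ and $e'$. Let $\chi,\chi'\in\calc_T$ be obtained by keeping the state $b$ in the middle and retaining just one of the two changes. Near $I$, the off-diagonal entries of the matrices have the same order of magnitude as $u$. To leading order in these entries, each of $p_\omega,u_\chi,u_{\chi'},\lambda_b$ is the monomial of its extension with fewest changes. Comparing these monomials edge by edge gives
\begin{equation}\label{eq:lead}
p_\omega=u_\chi u_{\chi'}/\lambda_b+O(|u|^3).
\end{equation}

Let $F(\lambda,u)$ be a sum of such coordinates $p_\omega$, and $F_2$ the sum of their leading terms. At any point of the branch, we can subtract a linear combination of the $\lambda_a$ and $u_\chi$ from $F$ to get a linear form on $V$ that is critical there. This does not alter the Hessian. Moreover, $\epsilon^{-2}F(\lambda,\epsilon u)\to F_2(\lambda,u)$ locally uniformly, hence with derivatives, as $\epsilon\to0$. So it suffices to choose the sum so that the Hessian of $F_2$ has rank $D-1$ at the point with all coordinates $1$. Setting $\lambda_a=1+\delta_a$ and $u_\chi=1+\delta_\chi$, the quadratic part of the leading term in \eqref{eq:lead} is
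\begin{equation}\label{eq:quad}
(\delta_\chi-\delta_b)(\delta_{\chi'}-\delta_b).
\end{equation}

Fix states $a<b$. A directed edge $i$ determines the character $\chi$ equal to $a$ on its tail side and $b$ on its head side. Put $y_i=\delta_\chi-\delta_a$ and $t=\delta_b-\delta_a$. For distant directed edges $i,j$, the forms \eqref{eq:quad} include $(y_i-t)(y_j-t)$ if they point toward each other, and $y_iy_j$ if they point away from each other.

A binary tree of diameter at most six has at most $12$ leaves, so $T$ contains a path of seven edges. Draw it from left to right, and let $e,e',e''$ be its first, fourth and seventh edges. Let $y_1,y_5,y_3$ correspond to $e,e',e''$ directed rightward, and $y_4,y_2,y_6$ to the same edges directed leftward. Take the sum of five forms
\begin{multline*}
(y_1-t)(y_2-t)+y_2y_3+y_3y_4+y_4y_5+(y_5-t)(y_6-t)\\
=(y_1+y_3-t)(y_2-t)+(y_4+y_6-t)(y_5-t)+(y_3+t)(y_4+t)-t^2 .
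\end{multline*}

Each of the other $2n-6$ edges fails to be distant from at most $12$ other edges. So it is distant from at least $2n-19\ge n-3$ of the edges in this set. By Dirac's theorem \cite{Dirac}, a graph on $k\ge3$ vertices with minimum degree at least $k/2$ has a Hamiltonian cycle. These edges can therefore be matched in distant pairs. For each pair add both $(y_i-t)(y_j-t)$ and $y_{i'}y_{j'}$, using the two inward and the two outward directions.

Now sum over all $a<b$. We obtain a sum of $(D-\kappa)/2$ products of two linear forms, minus $\sum_{a<b}(\delta_b-\delta_a)^2$. The $D-\kappa$ factors together with the $\delta_a$ are linearly independent. The rank is thus $(D-\kappa)+(\kappa-1)=D-1$.
\end{proof}

From now on set $m=2D+1$. Lemma \ref{lem:collide} gives, for any two trees, a pencil $(U,U')$ of limit spaces with $\dim U'=m$. Its translates have the same property. Since $D\ge76$ and $N\ge17D^4$,
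\begin{equation}\label{eq:q}
\tfrac12(N/D-6)\ge8(D+1)^3=(m+1)^3\ge m^3+2m^2+1.
\end{equation}
In both applications of the Packing Lemma below, the number of pairs of trees is at least the left side of \eqref{eq:q}.

\begin{thm}\label{thm:hyperplane}
Suppose $rD<N$, and let $M^{(1)},\dots,M^{(r)}$ be generic parameters on trees $T_1,\dots,T_r$. Then the sum $W=\sum_iE(M^{(i)})$ is direct. For each $i$, some linear form vanishing on $W$ is nondegenerate at $M^{(i)}$.
\end{thm}

\begin{proof}
By adding trees, we may assume $r=\lceil N/D\rceil-1$, and it is enough to treat $i=1$. Where all the $M^{(i)}$ are regular and $W$ is direct, the annihilators of $W$ form an algebraic vector bundle. The conclusion is therefore a Zariski open condition, and one example suffices.

Take $M^{(1)}$ and a nondegenerate form $\ell_0$ from Lemma \ref{lem:hess}, and put $E=E(M^{(1)})$. Let $O\supseteq E$ be the span of the first and second partial derivatives at this point of a local parametrization of the branch. Then $\dim O\le D^2$, and the Hessian of a form depends only on its restriction to $O$.

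Group $T_2,\dots,T_r$ into $q=\lfloor(r-1)/2\rfloor$ pairs, with at most one tree $T$ left over. Let $B$ be a generic translate of $E_T$, or $0$ if no tree is left over. For the $i$th pair let $(U_i,U_i')$ be a generic translate of a pencil of limit spaces, and $A_i$ a generic member. Then:
\begin{enumerate}
\item[(a)] The sum $W_1=E+B+\sum_iA_i$ is direct, and stays direct if any one $A_j$ is replaced by $U_j'$. This follows from Lemma \ref{lem:pack} and \eqref{eq:q}, since $rD+1\le N$.
\item[(b)] $O\cap(B+\sum_iU_i)=0$. This follows from Lemma \ref{lem:stat}, since $B+\sum_iU_i$ has codimension greater than $q$, and $q>D^2m$.
\end{enumerate}

Let $L$ be the vector space of forms vanishing on $E+B+\sum_iU_i$. If $\ell\in L$ vanishes identically on no $U_i'$, then $A_i(\ell)=U_i'\cap\ker\ell$ is a member of the $i$th pencil, depending regularly on $\ell$. Consider two Zariski open conditions on $\ell\in L$.

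The first is that all $A_i(\ell)$ are defined and $E+B+\sum_iA_i(\ell)$ is direct. By (a), no $U_j'$ lies in $W_1$. So a generic form vanishing on $W_1$ has $A_i(\ell)=A_i$ for all $i$, and satisfies this condition.

The second is that $\ell$ is nondegenerate at $M^{(1)}$. By (b), some $\ell\in L$ agrees with $\ell_0$ on $O$, and it satisfies this condition.

Choose $\ell$ satisfying both. It vanishes on $E\oplus B\oplus\bigoplus_iA_i(\ell)$. Approximate each limit space $A_i(\ell)$ by a direct sum $gE_T\oplus g'E_{T'}$ for its pair of trees. For a close enough approximation, the total sum is direct and is annihilated by a form close to $\ell$, which is still nondegenerate at $M^{(1)}$. As $gE_T=E(gI)$, this is the required example.
\end{proof}

That nondegenerate tangent hyperplanes force unique decompositions is a principle due, for a single variety, to Chiantini and Ciliberto \cite{CC}; see also \cite{CO}. We give a direct argument that also compares different tuples of trees. Write $X_\bfT=X_{T_1}\times\dots\times X_{T_r}$.

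\begin{thm}\label{thm:unique}
Suppose $rD<N$, and let $(x_1,\dots,x_r)\in X_\bfT$ be generic. If
$$
x_1+\dots+x_r=y_1+\dots+y_r,\qquad y_j\in X_{T_j'},
$$
for any trees $T_1',\dots,T_r'$, then the pairs $(T_j',y_j)$ are a permutation of the pairs $(T_i,x_i)$.
\end{thm}

\begin{proof}
Let $J_\bfT$ be the closure of the image of the sum map $X_\bfT\to V$. It is irreducible, and has dimension $rD$ by Theorem \ref{thm:hyperplane}. By that theorem and Lemma \ref{lem:tangent}, there is a dense Zariski open set $X_\bfT^\circ\subseteq X_\bfT$ on which the following hold:
\begin{itemize}
\item each $x_i$ is a nonzero smooth point of $X_{T_i}$, and lies on no other $X_T$;
\item the tangent spaces $E_{x_i}$ to $X_{T_i}$ at $x_i$ are independent;
\item for each $i$, some form $\ell_i$ vanishing on $\bigoplus_kE_{x_k}$ has Hessian with kernel $\cc x_i$ at $x_i$;
\item $\sum_ix_i$ is a smooth point of $J_\bfT$.
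\end{itemize}

There are finitely many tuples $\bfT'$. For each, the image of $X_{\bfT'}\smallsetminus X_{\bfT'}^\circ$ has dimension less than $rD$. So does $J_\bfT\cap J_{\bfT'}$, unless $J_\bfT=J_{\bfT'}$. For generic $x$ we may therefore assume that $x\in X_\bfT^\circ$, $y\in X_{\bfT'}^\circ$, and $J_\bfT=J_{\bfT'}=:J$.

Both sum maps are local biholomorphisms onto $J$ at these points. They give a biholomorphic correspondence between neighborhoods of $x$ and $y$. At corresponding points $\sum x_i=\sum y_j$ and $\bigoplus E_{x_i}=\bigoplus E_{y_j}$, the latter being the tangent space to $J$.

Fix $j$, replace $y_j$ by $(1+t)y_j$, and let $x(t)$ be the corresponding curve. Scaling does not change $E_{y_j}$, so $\bigoplus_iE_{x_i(t)}$ is constant. Hence $x_i(t)$ is a curve of critical points of $\ell_i$ on $X_{T_i}$. Its velocity $\dot x_i(0)$ lies in the kernel of the Hessian, which is $\cc x_i$. Differentiating the equality of sums gives
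\begin{equation}\label{eq:span}
y_j=\sum_i\dot x_i(0)=\sum_ic_{ji}x_i.
\end{equation}
This holds throughout the neighborhoods. The $c_{ji}$ are holomorphic, because the $x_i$ are independent.

Let $P$ be the span of $x_1,\dots,x_r$. Differentiating \eqref{eq:span} as $x_i$ alone moves in a direction $v\in E_{x_i}$ shows that $c_{ji}v\in E_{y_j}+P$. So $(E_{y_j}+P)/P$ contains the direct sum of the spaces $E_{x_i}/\cc x_i$ with $c_{ji}\ne0$. Each of these has dimension $D-1$. But $(E_{y_j}+P)/P$ has dimension at most $D-1$, as $0\ne y_j\in E_{y_j}\cap P$. Thus each $y_j$ is a multiple of a single $x_i$.

The $y_j$ are independent, so this matches them bijectively with the $x_i$, and $\sum y_j=\sum x_i$ forces all the multipliers to be $1$. Finally, $x_i$ lies on only one $X_T$, so the trees match as well.
\end{proof}

We turn to the borderline case. We project one component from the tangent spaces of the others, and show that this projection can fold. The link between such tangential projections and the number of decompositions is classical; see \cite{CR,MM}. Here we must also keep the parameters real and positive.

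\begin{thm}\label{thm:perfect}
Suppose $rD=N$. For every $\bfT$ there is a nonempty open subset of the probability simplex whose points each have two preimages in $S_\bfT$ not related by label and component swapping.
\end{thm}

\begin{proof}
All spaces in this proof are defined over $\rr$, and we work with their real points. Put $E=E_{T_1}$.

\smallskip
\emph{Step 1: a configuration of five components.}
Let $H$ be a minimal side of $T_1$ with at least five leaves. It is a union of two smaller sides, so $\#H\le8$, and at least $12$ leaves lie outside $H$. Since cherries are disjoint, we can choose three leaves $\alpha,\beta,\gamma\in H$ and disjoint six-element sets $Z_1,Z_2$ outside $H$, such that none of $\{\alpha,\beta,\gamma\}$, $Z_1$, $Z_2$ contains a cherry of $T_1$.

Let $\Lambda_1$ and $\Lambda_2$ come from Lemma \ref{lem:collide} for $(T_2,T_3,Z_1)$ and $(T_4,T_5,Z_2)$. Let $\rho_1$ interchange the states $0,1$ at $\alpha$ and $\gamma$, and let $\rho_2$ do so at $\beta$ and $\gamma$. By part (2) of that lemma,
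$$
A_1=\spn{\rho_1\Lambda_1}\oplus\rr(\bfe_\alpha+\bfe_{\alpha\beta\gamma}),\qquad
A_2=\spn{\rho_2\Lambda_2}\oplus\rr(\bfe_\beta-\bfe_{\alpha\beta\gamma})
$$
are real limit spaces for these two pairs of trees.

We claim that $\rho_1\Lambda_1$, $\rho_2\Lambda_2$ and $\calc_{T_1}$ are pairwise disjoint, and that none contains the indicator of $\{\alpha,\beta\}$ or of $\{\alpha,\beta,\gamma\}$. These two sets contain no cherry, so their indicators are not in $\calc_{T_1}$. By Lemma \ref{lem:collide}(1), every nonzero element of $\Lambda_i$ has support meeting $Z_i$, so they are not in $\rho_i\Lambda_i$ either.

Suppose $\rho_1\chi_1=\rho_2\chi_2$ with $\chi_i\in\Lambda_i$. Then $\chi_1,\chi_2$ agree on $Z_1\cup Z_2$, and at least one is nonzero at $\alpha$. Hence
$$
\sum_{i=1}^2\#(\supp\chi_i\smallsetminus Z_i)\ge1+\sum_{i=1}^2\#(\supp\chi_i\cap Z_i),
$$
contrary to Lemma \ref{lem:collide}(1).

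Next let $\chi\in\Lambda_1$ and $R=\supp(\rho_1\chi)$. Then $R$ is nonempty, with at most $4$ elements in $H$ and at most $8$ outside $H$. If $\rho_1\chi$ were in $\calc_{T_1}$, then $R$ would be a side of $T_1$. There are three cases.
\begin{itemize}
\item If $\chi=0$, then $R=\{\alpha,\gamma\}$, which is not a cherry.
\item If $\chi\ne0$ and $R$ meets $H$, then $R$ also meets $Z_1$, and its bipartition crosses that of $H$.
\item If $R$ misses $H$, then $\alpha,\gamma\in\supp\chi$. By Lemma \ref{lem:collide}(1), $R\subseteq Z_1$ and $\#R\ge2$. But $Z_1$ contains no cherry.
\end{itemize}
So $R$ is never a side. The argument for $\Lambda_2$ is the same, and the claim follows.

Put $v=\bfe_\alpha+\bfe_\beta\in E$ and $w=\bfe_{\alpha\beta}$. The claim shows that $A_1+A_2$ is direct, that $w\notin E$, and that
$$
(A_1\oplus A_2)\cap(E\oplus\rr w)=\rr v.
$$
Thus $Y=A_1+A_2+E+\rr w$ has dimension $5D\le3m$.

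\smallskip
\emph{Step 2: the other components.}
Pair off $T_6,\dots,T_r$, with at most one tree left over. Apply Lemma \ref{lem:pack} to $Y$, the pencils of these pairs, and the space $E_T$ of a leftover tree. Its hypotheses hold by \eqref{eq:q}, and the generic choices can be made real because real points are Zariski dense. We get a complement $W'$ of $Y$ in $V$. The space $W=A_1\oplus A_2\oplus W'$ is then a limit of direct sums $\bigoplus_{i\ge2}g_iE_{T_i}$ with $g_i\in G_\rr$, and
\begin{equation}\label{eq:fold}
\dim W=N-D,\qquad W\cap E=\rr v,\qquad w\notin W+E.
\end{equation}

\smallskip
\emph{Step 3: a fold.}
Call a real parameter $M$ \emph{admissible} if its internal edge matrices have positive entries and its pendant edge matrices have positive row sums.

For $\theta\in E$ define a parameter $M(\theta)$ on $T_1$ by modifying $I$. The coordinates of $\theta$ at nonconstant characters become the corresponding off-diagonal entries, as in the proof of Lemma \ref{lem:tangent}. Those at constant characters are added to the diagonal of one fixed matrix. Then $\varphi(\theta)=\Phi_{T_1}(M(\theta))$ has derivative the identity at $0$, so it is injective near $0$. Also
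$$
\varphi(tv)=\varphi(0)+tv+t^2w.
$$

Let $f:E\to V/W$ be $\varphi$ followed by the quotient map. By \eqref{eq:fold}, $df_0$ has kernel $\rr v$, and the second derivative along $v$ is not in its image. So there are local coordinates $(t,z)$ on $E$, with $\partial_t=v$ at $0$, in which $f=(f_1(t,z),z)$, with $\partial_tf_1(0)=0$ and $\partial_t^2f_1(0)\ne0$. The critical set $\{\partial_tf_1=0\}$ is a hypersurface transverse to $v$.

Take a small $\theta$ with positive coordinates. The line $\theta+\rr v$ meets this hypersurface at a point $\theta^*$ near $0$. Moving along $v$ affects only pendant matrices, so $M(\theta^*)$ is admissible. At $\theta^*$, the function $f_1(\cdot,z)$ has a nondegenerate critical point. There are thus points $\theta_1\ne\theta_2$ near $\theta^*$, with admissible parameters, such that
\begin{equation}\label{eq:two}
f(\theta_1)=f(\theta_2),\quad\text{and $df$ is invertible at $\theta_1$ and $\theta_2$.}
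\end{equation}

By the inverse function theorem, \eqref{eq:two} survives a small perturbation of $W$, if $\theta_2$ is moved slightly. So we may assume $W=\bigoplus_{i\ge2}g_iE_{T_i}$, where the factors of each $g_i\in G_\rr$ have nonzero column sums. Rescaling their columns does not change $g_iE_{T_i}$, so we may take these sums to be $1$. Now perturb the internal identity matrices of $g_iI$ to have positive entries. This gives $W=\bigoplus_{i\ge2}E(M^{(i)})$, with each $M^{(i)}$ regular and admissible, and \eqref{eq:two} still holds.

\smallskip
\emph{Step 4: two mixtures.}
For $i\ge2$, restrict $\Phi_{T_i}$ to a slice through $M^{(i)}$ complementary to the kernel of its derivative. This gives a smooth map $\Gamma_i$, defined near $0\in E(M^{(i)})$, with derivative the identity at $0$. Its values come from admissible parameters, and in particular $\Gamma_i(0)\ne0$. For $\zeta=\sum\zeta_i\in W$ put
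$$
\Psi_\epsilon(\theta,\zeta)=\varphi(\theta)+\sum_{i\ge2}\frac{\Gamma_i(\epsilon\zeta_i)-\Gamma_i(0)}{\epsilon}.
$$
This extends smoothly to $\epsilon=0$, with $\Psi_0(\theta,\zeta)=\varphi(\theta)+\zeta$. By \eqref{eq:two}, $\Psi_0$ takes the same value at $(\theta_1,0)$ and $(\theta_2,\varphi(\theta_1)-\varphi(\theta_2))$, and has invertible derivative at both. For small $\epsilon>0$, the images under $\Psi_\epsilon$ of small neighborhoods of these two points therefore share a nonempty open set.

It follows that every tensor in some nonempty open subset of $V$ has two expressions
$$
\epsilon\varphi(\theta)+\sum_{i\ge2}\Gamma_i(\epsilon\zeta_i),
$$
one with $\theta$ near $\theta_1$ and one with $\theta$ near $\theta_2$. Their first summands differ, and are much smaller than the other summands. So the two multisets of summands differ.

Finally, let $h\in G_\rr$ act at every leaf by $\delta I_\kappa+(1-\delta)\mathbf 1\mathbf 1^{\mathsf T}/\kappa$. It replaces each entry of a pendant matrix by $\delta$ times that entry plus $(1-\delta)/\kappa$ times its row sum. For small $\delta>0$, it makes all the admissible parameters just used positive. Apply $h$, and scale the tensors to have sum $1$. By Section \ref{sec:prelim}, we obtain an open subset of the simplex whose points have two preimages in $S_\bfT$, with different multisets of weighted components $\pi_i\psi_{T_i}(s_i)$. Swapping does not change this multiset.
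\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Suppose $rD<N$. The set of $x\in X_\bfT$ for which the conclusion of Theorem \ref{thm:unique} fails is invariant under scaling, so its Zariski closure is a proper subcone of $X_\bfT$. The multiples of the tuples $(\pi_i\psi_{T_i}(s_i))_i$, for $(s,\pi)\in S_\bfT$, are Zariski dense in $X_\bfT$. Hence for generic $(s,\pi)$ this tuple avoids the subcone. The distribution then determines the pairs $(T_i,\pi_i\psi_{T_i}(s_i))$ up to order. Summing entries gives $\pi_i$, and Theorem \ref{thm:chang} gives $s_i$ up to label swapping. This proves (1).

If $rD>N$, then $\dim S_\bfT=rD-1>N-1$. On the open set where $d\psi_\bfT$ has maximal rank, the fibers of $\psi_\bfT$ have positive dimension, while swapping accounts for only finitely many points. If $rD=N$, the preimage of the open set in Theorem \ref{thm:perfect} is a nonempty open subset of $S_\bfT$ on which identifiability fails. In neither case is the failure confined to a proper subvariety. This proves (2).

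It remains to check the stated ranges for \eqref{eq:hyp}. For $(\kappa,n)=(2,32)$, $(3,23)$, $(4,20)$ we have $D=124$, $261$, $448$, and $17D^4\le\kappa^n$ in each case. For $\kappa\ge5$ and $n=20$ we have $17D^4\le17\cdot37^4\kappa^8\le\kappa^{20}$. Increasing $n\ge20$ by one multiplies $D^4$ by at most $(39/37)^4<2$, so the inequality persists.
\end{proof}

\section{Further Directions}

Theorem \ref{thm:intro} says nothing about trees too small to satisfy \eqref{eq:hyp}. We have not optimized this condition, but some lower bound on $n$ is needed. For example, if $n=3$, $\kappa=6$ and $r=2$, then $rD=192<216=N$. Yet the mixture is a sum of twelve rank one tensors, which can be regrouped into two sets of six in many ways. It would be interesting to know the least $n$ from which the parameter count is the exact threshold. In particular, the questions of \cite{RS} on mixtures of two four-leaf trees are not answered here.

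The Packing Lemma uses only the irreducibility of $V$ under $G$, so it may apply to other models that are stable under linear maps at the leaves. Group-based and time-reversible models lack this symmetry, and our proof does not cover them.

\end{document}
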